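# A Lindeberg–Feller theorem and a fourth moment theorem for posterior distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weng and Tsai (2008) gave sufficient conditions for posterior normality of multiparameter stochastic processes. We give necessary and sufficient conditions and study which other limits can occur. The model and the prior are arbitrary. We assume that the information matrix used for normalization diverges and that its relative change in one step tends to zero. The limit theorems concern weak convergence and hold for almost every data sequence under the marginal law. The posterior is asymptotically normal if and only if it is tight, its limit points have the right mean and covariance, and, in predictive probability, the information is asymptotically nondecreasing and the steps of the estimator are negligible. When these steps are negligible, convergence of the first, second and fourth posterior moments to their normal values already implies normality. In that case the only nondegenerate limits for a scalar parameter are the normal, Pearson type IV and inverse gamma laws, and the only nondegenerate spherical limits are normal and Student laws.

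*Keywords:* Fourth moment theorem; Multiparameter cases; Pearson distributions; Posterior normality; Stein's identity; Stochastic processes

## 1. Introduction

Asymptotic posterior normality is usually proved by showing that the loglikelihood is nearly quadratic around its maximum and that the rest of the parameter space can be neglected. See Walker (1969) for i.i.d. observations, and Heyde and Johnstone (1979), Chen (1985) and Sweeting (1992) for stochastic processes. Weng and Tsai (2008) organized the argument around Woodroofe's (1989) form of Stein's identity, and allowed the information on different parameters to grow at very different rates. Recent work treats adaptively collected data (Du et al., 2025) and semiparametric functionals (Rosa, 2026). These results give sufficient conditions.

For sums of independent variables much more is known. The Lindeberg–Feller theorem says exactly when the limit is normal, and the other possible limits have been classified. Our purpose is to obtain such results for the posterior distributions of an arbitrary stochastic process. We make no use of the likelihood. We use only the fact that the present posterior is the predictive average of future posteriors, which turns out to be a severe constraint on its shape.

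Suppose that the information diverges and that its relative change in one step tends to zero. We prove the following for almost every data sequence, and hence for almost every parameter value under the prior. Convergence is weak convergence, and no relation among the eigenvalues of the information is needed.

1. Posterior normality is equivalent to three conditions together: a condition on two posterior moments, a Lindeberg condition on the steps of the estimator, and asymptotic *monotonicity* of the information (Theorem 4.1).
2. Under the Lindeberg condition, a posterior standardized by its mean and covariance is asymptotically normal as soon as its kurtosis tends to 3 in every direction. For a scalar parameter, if skewness and kurtosis converge to any values and fourth powers are uniformly integrable, the posterior converges to the Pearson law with those moments (Theorem 4.2).
3. For a scalar parameter the nondegenerate limits are exactly the nondegenerate self-decomposable laws. Under the Lindeberg condition they are exactly the normal, Pearson type IV and inverse gamma laws, and the nondegenerate spherical limits in any dimension are exactly the normal and Student laws (Theorem 4.3).

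Section 2 describes the model and Section 3 contains the lemmas. Section 4 gives the main theorems, including a scalar version that is uniform over all models. Section 5 compares them with earlier work. The examples in Section 6 realize all the limits and show that the conditions are needed.

## 2. The model

Let $X_1,X_2,\ldots$ be observations with values in Polish spaces, and let $\theta\in\mathbb R^k$ be the parameter of interest. Their joint law $P$ comes from a prior and a sampling model, which may contain nuisance parameters of any dimension. No densities are assumed. For a process in continuous time, $X_t$ is its path between two consecutive monitoring times.

Let $\mathcal F_t=\sigma(X_1,\ldots,X_t)$, with $\mathcal F_0$ trivial. Write $P_t$ and $E_t$ for a regular conditional probability and expectation given $\mathcal F_t$. Thus $P_t$ describes both $\theta$ and the future data.

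Let $\hat\theta_t$ be an $\mathcal F_t$-measurable vector and $B_t$ a nonsingular $\mathcal F_t$-measurable matrix, positive if $k=1$. Put

$$J_t=B_t'B_t,\qquad Z_t=B_t(\theta-\hat\theta_t). \tag{1}$$

We call $J_t$ the information. One may take the maximum likelihood estimator (MLE) and the observed information, or the posterior mean and the inverse posterior covariance. Let $\mu_t$ be the law of $Z_t$ under $P_t$, and $\Phi_k$ the standard $k$-variate normal law. Weak convergence is written $\Rightarrow$ and is metrized by the bounded Lipschitz distance $\rho$. Matrix norms are spectral norms.

Except in Theorem 4.4, we work with one data sequence $\omega$ outside a fixed $P$-null set. Hypotheses and conclusions refer to limits along $\omega$. We include in the null set those $\omega$ for which the tower property fails. So under $P_t=P_t^\omega$, for every stopping time $\tau\ge t$, the conditional law given $\mathcal F_\tau$ is $P_\tau$ on $\{\tau<\infty\}$.

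## 3. Preliminary results

We first recall Stein's identity for the Pearson laws that will appear; see Diaconis and Zabell (1991). For $p^2\le q$ put $a(z)=1+pz+qz^2/4$. Let $G_{p,q}$ have density

$$g(z)\propto\frac1{a(z)}\exp\Big\{-\Big(1+\frac q4\Big)\int_0^z\frac{y}{a(y)}\,dy\Big\}$$

on the largest interval around $0$ where $a>0$. This is $\Phi_1$ if $q=0$. It is of Pearson type IV if $p^2<q$, and is a scaled Student law with $2+4/q$ degrees of freedom if $p=0<q$. It is an affine image of an inverse gamma law if $p^2=q>0$.

**Proposition 3.1 (Stein's identity).** *If $Y\sim G_{p,q}$, then $EY=0$, $EY^2=1$ and*

$$E[a(Y)h'(Y)]=(1+q/4)\,E[Yh(Y)] \tag{2}$$

*for every $h$ with a bounded continuous derivative.*

**Proof.** We have $(ag)'=-(1+q/4)zg$. If $q>0$, then $g(z)=O(|z|^{-3-4/q})$ at infinity and $ag$ vanishes at a finite endpoint. Integration by parts gives (2). Now take $h(z)=1$ and $h(z)=z$. □

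The next lemma turns properties of the observed sequence into predictions. This use of martingale convergence goes back to Doob (1949).

**Lemma 3.1.** *Let $Y_1,Y_2,\ldots$ be measurable functions of the whole data sequence, with values in a separable metric space. For almost every $\omega$ the following holds. If $K$ is compact and $\operatorname{dist}(Y_s(\omega),K)\to0$, then*

$$P_t^\omega\Big\{\sup_{s\ge t}\operatorname{dist}(Y_s,K)>\eta\Big\}\to0\quad\text{for every }\eta>0.$$

**Proof.** Fix a countable base. Consider the countably many events $\{Y_s\in U\text{ for all }s\ge n\}$, where $U$ is a finite union of basic sets. By Lévy's zero–one law, outside one null set their $P_t$-probabilities converge to their indicators. Choose $U\supset K$ inside the $\eta$-neighborhood of $K$. Then $\omega$ belongs to the corresponding event for some $n$. □

The set $K$ may depend on $\omega$. We apply the lemma to countably many sequences and add their null sets to the fixed one.

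The following conditions are the counterparts of the assumptions $s_n\to\infty$ and $s_{n+1}/s_n\to1$ on the standard deviations of partial sums.

**(I1)** $\lambda_{\min}(J_t)\to\infty$.

**(I2)** $B_tJ_{t+1}^{-1}B_t'\to I_k$.

By the zero–one law we may assume that if (I1) holds at $\omega$, then its $P_t$-probability tends to one. The Lindeberg condition has a predictive form and a pathwise form.

**(N)** $P_t\{\sup_{s\ge t}\|B_t(\hat\theta_{s+1}-\hat\theta_s)\|>\eta\}\to0$ for every $\eta>0$.

**(N′)** $B_t(\hat\theta_{t+1}-\hat\theta_t)\to0$.

A *direction* is a unit vector $u\in\mathbb R^k$; when $k=1$ we use only $u=1$. Given $t$ and $u$, define for $s\ge t$

$$c_s=u'B_t(\hat\theta_s-\hat\theta_t),\qquad \sigma_s=\|(B_tB_s^{-1})'u\|,\qquad u_s=\sigma_s^{-1}(B_tB_s^{-1})'u .$$

Let $\nu_s$ be the law of $u_s'Z_s$ under $P_s$. Then $c_t=0$, $\sigma_t=1$, and

$$u'Z_t=c_s+\sigma_s\,u_s'Z_s, \tag{3}$$

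$$\sigma_{s+1}^2/\sigma_s^2=u_s'B_sJ_{s+1}^{-1}B_s'u_s,\qquad c_{s+1}-c_s=\sigma_s\,u_s'B_s(\hat\theta_{s+1}-\hat\theta_s). \tag{4}$$

Suppose that $\{\mu_t\}$ is tight. Let $\mathcal K$ be the set of laws of $u'Z$, where $u$ is a direction and the law of $Z$ is a limit point of $\{\mu_t\}$. This set is compact.

An *$\varepsilon$-splitting* of $\nu_*\in\mathcal K$ is a random triple $(c,v,\nu)$ such that

$$\nu\in\mathcal K,\qquad \max(|c|,|v|)=\varepsilon,\qquad c+\sigma Y\sim\nu_* .$$

Here $\sigma=(1+v)^{1/2}$, and $Y$ has conditional law $\nu$ given the triple.

**Lemma 3.2.** *Suppose that* (I1), (I2) *and either* (N) *or* (N′) *hold, and that $\{\mu_t\}$ is tight. Then every $\nu_*\in\mathcal K$ has an $\varepsilon$-splitting for every $\varepsilon\in(0,1/2)$.*

**Proof.** Choose $u$ and a subsequence along which the posterior law of $u'Z_t$ tends to $\nu_*$. Let

$$\tau=\inf\{s\ge t:\ \max(|c_s|,|\sigma_s^2-1|)\ge\varepsilon\}. \tag{5}$$

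Under (I1) we have $\sigma_s\to0$, so $P_t(\tau<\infty)\to1$. By (4) and Lemma 3.1, condition (I2) together with (N) or (N′) makes the overshoot at $\tau$ tend to zero in $P_t$-probability. Lemma 3.1, applied to $\mu_s$ and its set of limit points, shows that $\rho(\nu_\tau,\mathcal K)\to0$ in $P_t$-probability.

Hence $(c_\tau,\sigma_\tau^2-1,\nu_\tau)$ approaches the compact set $\{\max(|c|,|v|)=\varepsilon\}\times\mathcal K$. Along a further subsequence it converges in law to a triple $(c,v,\nu)$ in that set. For bounded Lipschitz $h$, (3) gives

$$E_th(u'Z_t)=E_t\Big[\int h(c_\tau+\sigma_\tau y)\,\nu_\tau(dy);\ \tau<\infty\Big]+o(1).$$

The inner integral is a bounded continuous function of the triple. Passing to the limit gives $c+\sigma Y\sim\nu_*$. □

If all members of $\mathcal K$ have mean 0 and variance 1, every splitting satisfies

$$Ec=0,\qquad Ev=-Ec^2. \tag{6}$$

Two further relations determine $\mathcal K$. The proof is a contraction argument in the Fourier metric of Gabetta et al. (1995).

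**Lemma 3.3.** *Let $\mathcal K$ be a nonempty compact set of laws with mean 0 and variance 1, and let $p,q$ be constants. Suppose that every $\nu_*\in\mathcal K$ has $\varepsilon$-splittings for which, as $\varepsilon\to0$,*

$$E(cv)=p\,Ec^2+o(\varepsilon^2),\qquad Ev^2=q\,Ec^2+o(\varepsilon^2). \tag{7}$$

*Then $p^2\le q$ and $\mathcal K=\{G_{p,q}\}$.*

**Proof.** Since $c^2+v^2\ge\varepsilon^2$, (7) gives $\liminf\varepsilon^{-2}Ec^2>0$. The Cauchy–Schwarz inequality then gives $p^2\le q$.

Let $\varphi$ and $\hat\nu$ be the characteristic functions of $G_{p,q}$ and $\nu$. Put

$$d(\nu,\lambda)=|\hat\nu(\lambda)-\varphi(\lambda)|/\lambda^2,\qquad \nu\in\mathcal K,\ \lambda>0.$$

This function is continuous, and it tends to zero uniformly in $\nu$ as $\lambda\to\infty$. The same is true as $\lambda\to0$. Indeed,

$$\lambda^{-2}|\hat\nu(\lambda)-1+\lambda^2/2|\le\int\min(y^2,\lambda|y|^3)\,d\nu=1-\int(y^2-\lambda|y|^3)_+\,d\nu .$$

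The right side is continuous in $\nu$ and decreases to zero with $\lambda$, so Dini's theorem applies.

Suppose that $M=\sup d>0$. Then $M$ is attained at some $(\nu_*,\lambda)$. A splitting of $\nu_*$ gives $\hat\nu_*(\lambda)=E[e^{i\lambda c}\hat\nu(\sigma\lambda)]$. Therefore

$$M\lambda^2\le M\lambda^2E\sigma^2+|r|,\qquad r=E[e^{i\lambda c}\varphi(\sigma\lambda)]-\varphi(\lambda).$$

By (6), $E\sigma^2=1-Ec^2$, so $M\lambda^2Ec^2\le|r|$.

Let $Y\sim G_{p,q}$ be independent of $(c,v)$, and put $w=c+(\sigma-1)Y$. Then $r=E[e^{i\lambda Y}(e^{i\lambda w}-1)]$ and $|w|\le\varepsilon(1+|Y|)$. Since $\sigma-1=v/2-v^2/8+O(\varepsilon^3)$, (6) and (7) give

$$E(w\mid Y)=-\tfrac12(1+q/4)\,Y\,Ec^2,\qquad E(w^2\mid Y)=a(Y)\,Ec^2,$$

each up to $o(\varepsilon^2)(1+Y^2)$. Expand $e^{i\lambda w}$ to second order. The remainder has expectation $o(\varepsilon^2)$ by dominated convergence. Thus

$$r=\tfrac12Ec^2\cdot E\big[e^{i\lambda Y}\{-i\lambda(1+q/4)Y-\lambda^2a(Y)\}\big]+o(\varepsilon^2).$$

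The last expectation is zero by (2) with $h(z)=i\lambda e^{i\lambda z}$. So $M\lambda^2Ec^2=o(\varepsilon^2)$, a contradiction. □

The last lemma is a limiting form of Wald's likelihood ratio inequality. It will give the necessity of our conditions.

**Lemma 3.4.** *Suppose that $\mu_t\Rightarrow\Phi_k$. For each $t$ choose a direction and a stopping time $\tau\ge t$. Let $Q_t$ be the subprobability law of $(c_\tau,\sigma_\tau)$ on $\{\tau<\infty\}$ under $P_t$. Then $\{Q_t\}$ is tight, and each limit point $Q$ satisfies*

$$\int\exp\{\lambda c+\lambda^2(\sigma^2-1)/2\}\,dQ\le1,\qquad\lambda\in\mathbb R. \tag{8}$$

**Proof.** By Lemma 3.1, $\rho(\nu_\tau,\Phi_1)1_{\{\tau<\infty\}}\to0$ in $P_t$-probability.

Fix $R$. If $|c|+\sigma=1$, the image of $\Phi_1$ under $y\mapsto c+\sigma y$ has no atom at zero. By compactness there is therefore an $L$ such that $\nu\{y:|c+\sigma y|\le R\}\le1/2$ whenever $|c|+\sigma>L$ and $\rho(\nu,\Phi_1)<1/L$. By (3),

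$$\limsup_t Q_t\{|c|+\sigma>L\}\le2\,\Phi_1\{|y|>R\}.$$

This proves tightness.

For bounded continuous $h\ge0$, (3) gives in the limit $\int h\,d\Phi_1\ge\iint h(c+\sigma y)\,\Phi_1(dy)\,dQ$. Let $h(y)$ increase to $e^{\lambda y}$. □

## 4. Main results

Two more conditions are needed. The first concerns two posterior moments. The second says that information, once gained, is not expected to be lost.

**(M)** $\{\mu_t\}$ is tight, and each limit point has mean $0$ and covariance $I_k$.

**(I3)** $P_t\{\sup_{s\ge t}\|B_tB_s^{-1}\|>1+\eta\}\to0$ for every $\eta>0$.

The following facts help in checking them.

(A) Condition (M) holds if $E_tZ_t\to0$, $E_tZ_tZ_t'\to I_k$, and $\|z\|^2$ is uniformly integrable under $\{\mu_t\}$. When the posterior mean and covariance are used in (1), it is just this uniform integrability.

(B) The inequality $\|B_tB_s^{-1}\|\le1+\eta$ means $J_s\ge(1+\eta)^{-2}J_t$. By Lemma 3.1, (I3) follows from the pathwise condition

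**(I3′)** $\sup_{s\ge t}\|B_tB_s^{-1}\|\to1$.

In turn, (I3′) holds if $C_t^{-1/2}J_tC_t^{-1/2}\to I_k$ for some nondecreasing positive definite matrices $C_t$. These may depend on the data and on the true parameter, as the accumulated conditional Fisher information does.

**Theorem 4.1.** *Suppose that* (I1) *and* (I2) *hold. Then $\mu_t\Rightarrow\Phi_k$ if and only if* (M), (I3) *and* (N) *hold. For sufficiency,* (N) *may be replaced by* (N′).

**Proof.** *Sufficiency.* By (I3), the splittings constructed in Lemma 3.2 have $v\le0$. So (6) gives $E|v|=Ec^2\le\varepsilon^2$, and both $Ev^2$ and $|E(cv)|$ are at most $\varepsilon^3$. Lemma 3.3 with $p=q=0$ gives $\mathcal K=\{\Phi_1\}$. By the Cramér–Wold theorem, $\Phi_k$ is the only limit point of $\{\mu_t\}$.

*Necessity.* Condition (M) is clear.

For (I3), fix $u$ and let $\tau$ be the first $s\ge t$ with $\sigma_s>1+\eta$. Any limit $Q$ in Lemma 3.4 is concentrated on $\{\sigma\ge1+\eta\}$. Letting $\lambda\to\infty$ in (8) shows that $Q=0$, so $P_t(\tau<\infty)\to0$. Apply this to a finite $\delta$-net of directions, and use $\|A\|\le(1-\delta)^{-1}\max_u\|A'u\|$ with the maximum taken over the net. This gives (I3).

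For (N), define for $b,\delta>0$

$$\pi_t(b,\delta)=\sup_uP_t\{|c_s|>b\text{ and }\sigma_s^2>1-\delta\text{ for some }s\ge t\}.$$

The probability is lower semicontinuous in $u$, so $\pi_t$ is measurable. Apply Lemma 3.4 with nearly maximizing directions and with $\tau$ the first such $s$. Any limit $Q$ is concentrated on $\{|c|\ge b,\ \sigma^2\ge1-\delta\}$. Adding (8) for $\lambda=\pm b/\delta$ gives

$$\limsup_t\pi_t(b,\delta)\le2e^{-b^2/(2\delta)}. \tag{9}$$

By Lemma 3.1, for rational $b^2$ and $\delta$, the same bound holds asymptotically in $P_t$-probability for $\sup_{s\ge t}\pi_s(b,\delta)$.

Now fix $u$, a rational $\eta>0$ and an integer $n$. For $0\le j<n$ put $w_j=1-j/n$, and let $\tau_j$ be the first $s\ge t$ with $\sigma_s^2\le w_j$. Put $\tau_n=\infty$. By (I2), (4) and Lemma 3.1, with $P_t$-probability tending to one,

$$\sigma_s^2>w_j-2/n\quad\text{for all }j<n\text{ and all finite }s\in[\tau_j,\tau_{j+1}]. \tag{10}$$

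The process started at time $\tau_j$ in direction $u_{\tau_j}$ is $\big((c_s-c_{\tau_j})/\sigma_{\tau_j},\ \sigma_s/\sigma_{\tau_j}\big)$, and $\sigma_{\tau_j}^2\le w_j$. So, given $\mathcal F_{\tau_j}$, the probability that (10) holds and $|c_s-c_{\tau_j}|>\eta$ for some $s\in[\tau_j,\tau_{j+1}]$ is at most

$$\pi_{\tau_j}\big(\eta w_j^{-1/2},\ 2/(nw_j)\big).$$

Each step from $s$ to $s+1$ lies in one of these $n$ intervals. Hence (9) yields

$$\limsup_tP_t\Big\{\sup_{s\ge t}|c_{s+1}-c_s|>2\eta\Big\}\le2ne^{-n\eta^2/4}.$$

Let $n\to\infty$, and take for $u$ each coordinate vector. This proves (N). □

In the next theorem nothing is assumed about monotonicity. Higher moments take its place.

**Theorem 4.2.** *Suppose that* (I1), (I2) *and either* (N) *or* (N′) *hold. Suppose also that, for a finite constant $\beta$,*

$$E_tZ_t\to0,\qquad E_tZ_tZ_t'\to I_k,\qquad E_t(u'Z_t)^4\to\beta\ \text{ for every direction }u.$$

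(a) *Let $\Gamma=\limsup_t\sup_u|E_t(u'Z_t)^3|$. Then $\beta\ge3+\frac32\Gamma^2$. If $\beta=3$, then $\mu_t\Rightarrow\Phi_k$.*

(b) *Suppose in addition that $E_t(u'Z_t)^3\to\gamma$ for every direction (so $\gamma=0$ if $k\ge2$), and that $\|z\|^4$ is uniformly integrable under $\{\mu_t\}$. Put*

$$q=\frac{2\beta-6-3\gamma^2}{\beta-3\gamma^2/4},\qquad p=\frac{\gamma(4-q)}8 .$$

*Then $p^2\le q$, and the posterior law of $u'Z_t$ tends to $G_{p,q}$ for every direction. For $k\ge2$, $\mu_t$ therefore tends to a normal or multivariate Student law.*

**Proof.** Condition (M) holds because the fourth moments are bounded. They converge uniformly in $u$, being polynomials of fixed degree. Write $m(\nu)=\int y^3\,d\nu$. This functional is bounded and continuous on the laws with fourth moment at most $\beta+1$. Thus $\Gamma=\max_{\mathcal K}|m|$, and $\Gamma^2\le\beta$ by the Cauchy–Schwarz inequality.

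Take $\nu_*\in\mathcal K$ and the splitting constructed in Lemma 3.2. We claim that

$$\beta\ge E\big[c^4+6c^2\sigma^2+4c\sigma^3m(\nu)+\beta\sigma^4\big]. \tag{11}$$

Let $\tau$ be as in (5). By Lemma 3.1 there are events in $\mathcal F_\tau$, of $P_t$-probability tending to one, on which $c_\tau$ and $\sigma_\tau$ are bounded and the first, second and fourth moments of $\nu_\tau$ are uniformly within $o(1)$ of $0$, $1$ and $\beta$. Restricting the expectation $E_t(u'Z_t)^4$ to these events can only decrease it. Expanding by (3) and passing to the limit gives (11). In case (b) every member of $\mathcal K$ has fourth moment $\beta$, so (11) is an equality.

Put $m_*=m(\nu_*)$ and $D=\sigma^3(m_*-m(\nu))$. Comparison of third moments gives $m_*=E[c^3+3c\sigma^2+\sigma^3m(\nu)]$. Using (6) and $\sigma^3=1+\frac32v+\frac38v^2+O(\varepsilon^3)$, we obtain

$$ED=3E(cv)-\tfrac32m_*Ec^2+\tfrac38m_*Ev^2+O(\varepsilon^3). \tag{12}$$

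In the same way (11) becomes

$$(6-2\beta)Ec^2+\beta Ev^2+6m_*E(cv)-4E(cD)\le O(\varepsilon^3).$$

Eliminating $E(cv)$ by (12) gives

$$(6-2\beta+3m_*^2)\,Ec^2+\big(\beta-\tfrac34m_*^2\big)Ev^2+E[(2m_*-4c)D]\le O(\varepsilon^3). \tag{13}$$

The coefficient of $Ev^2$ is at least $\beta/4>0$.

In case (b) we have $D=0$, and the left side of (13) is $O(\varepsilon^3)$ in absolute value. Then (12) and (13) give (7) with the stated $p$ and $q$, and Lemma 3.3 proves (b).

For (a), choose $\nu_*$ with $m_*=\Gamma$, after changing the signs of $\theta$ and $\hat\theta_t$ if necessary. Then $D\ge0$, and $ED=O(\varepsilon^2)$ by (12). So the third term of (13) is at least $-4\varepsilon ED=O(\varepsilon^3)$. Since $Ec^2+Ev^2\ge\varepsilon^2$, the two coefficients in (13) cannot both be positive. Hence $6-2\beta+3\Gamma^2\le0$.

If $\beta=3$, this forces $m=0$ on $\mathcal K$. Then (13) gives $Ev^2=O(\varepsilon^3)$ for every $\nu_*\in\mathcal K$, and so $E(cv)=O(\varepsilon^{5/2})$. Lemma 3.3 gives $\mathcal K=\{\Phi_1\}$. □

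We now drop all moment assumptions and ask which limits are possible. A law $G$ is *self-decomposable* if for every $b\in(0,1)$ it is the law of $c+bY$, with $Y\sim G$ independent of the random variable $c$.

**Theorem 4.3.** *Suppose that* (I1) *and* (I2) *hold and that $\mu_t\Rightarrow G$, where $G$ is not a point mass.*

(a) *If $k=1$, then $G$ is self-decomposable.*

(b) *If $k=1$ and* (N) *or* (N′) *holds, then $G$ is an affine image of a law with density proportional to one of*

$$e^{-z^2/2},\qquad(1+z^2)^{-(d+1)/2}e^{\kappa\arctan z},\qquad z^{-d-1}e^{-1/z}1_{\{z>0\}}, \tag{14}$$

*where $d>0$ and $\kappa\in\mathbb R$.*

(c) *If $G$ is spherically symmetric and* (N) *or* (N′) *holds, then up to scale $G$ is $\Phi_k$ or a $k$-variate Student law with $d>0$ degrees of freedom.*

*Conversely, every nondegenerate law listed in* (a), (b) *or* (c) *is the limit in some model that satisfies the corresponding hypotheses almost surely.*

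The information determines $B_t$ only up to an orthogonal factor. So (c) covers all limits that do not depend on the choice of this factor.

**Proof.** (a) Let $\tau$ be the first $s\ge t$ with $\sigma_s\le b$. As in Lemma 3.2, $P_t(\tau<\infty)\to1$, and $\sigma_\tau\to b$ and $\rho(\nu_\tau,G)\to0$ in $P_t$-probability. The variables $c_\tau=Z_t-\sigma_\tau Z_\tau$ are tight. A subsequential limit in (3) gives the required decomposition.

(b) and (c). In both cases $\mathcal K$ consists of one nondegenerate law $G_1$. By Lemma 3.2, $G_1$ is the law of $Y+c+hY$, where $h=\sigma-1$ and $Y\sim G_1$ is independent of $(c,h)$. For $f\in C_c^\infty(\mathbb R)$, Taylor's formula gives

$$\int\big\{\tfrac12E(c+hz)^2f''(z)+E(c+hz)f'(z)\big\}\,G_1(dz)=O(\varepsilon^3).$$

The remainder is uniform because all terms of the expansion vanish outside a fixed bounded set of $z$. Divide by $|Ec|+|Eh|+Ec^2+Eh^2$, which is at least $\varepsilon^2/9$, and let $\varepsilon\to0$ along a subsequence. We obtain the Stein identity

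$$\int\big(\tfrac12Af''+Hf'\big)\,dG_1=0. \tag{15}$$

Here $A\ge0$ is a polynomial of degree at most two, $H$ is affine, and they are not both zero.

Let $\psi,\chi\in C_c^\infty$ with $\int\chi=1$. Apply (15) with $f'(z)=\psi(z)-R^{-1}\chi(z/R)\int\psi$. As $R\to\infty$, the terms containing $\chi$ tend to zero by bounded convergence. Thus $(AG_1)'=2HG_1$ in the sense of distributions.

If $A\equiv0$, then $HG_1=0$, which is impossible for a nondegenerate law. Otherwise, on each component of $\{A>0\}$, $G_1$ has a density proportional to $A^{-1}\exp\int2H/A$. After an affine change of variable and a rescaling of (15), $A$ is $1$, $1+z^2$ or $z^2$. The first two cases give the first two densities in (14).

In the third case write $H(z)=h_0+h_1z$. On each half-line the density is a multiple of $|z|^{2h_1-2}e^{-2h_0/z}$. If $h_0=0$, both multiples must vanish, and $G_1$ is degenerate. So, after a reflection, $h_0>0$. Integrability near zero then excludes the negative half-line. The density of $AG_1$ is now continuous at zero, so its derivative $2HG_1$ has no atom there. Hence $G_1\{0\}=0$, and $G_1$ is inverse gamma. This proves (b).

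In (c), $G_1$ is symmetric, so it is a centered normal or Student law. It determines $G$ by the Cramér–Wold theorem.

The converse is proved in Section 6.1. □

The arguments also give a statement that is uniform over all models. Let $k=1$, and let $\hat\theta_s$ and $J_s^{-1}$ be the posterior mean and variance. Let $\mathcal E_\delta$ be the event that $J_s\to\infty$ and, for all $s\ge0$,

$$|J_s/J_{s+1}-1|\le\delta,\qquad|B_s(\hat\theta_{s+1}-\hat\theta_s)|\le\delta,\qquad|E_sZ_s^4-3|\le\delta. \tag{16}$$

**Theorem 4.4.** *For every $\eta>0$ there is a $\delta>0$ such that, in every model, $P(\mathcal E_\delta)\ge1-\delta$ implies $\rho(\mu_0,\Phi_1)\le\eta$. The same holds, with $\delta$ depending also on a constant $L$, if the last condition in* (16) *is replaced by $E_sZ_s^4\le L$ and $\inf_{r\ge s}J_r\ge(1-\delta)J_s$.*

**Proof.** For $\delta<1$, let $\mathcal K_\delta$ be the closure of the set of all $\mu_0$ arising in models with $P(\mathcal E_\delta)\ge1-\delta$. The fourth moments are bounded, so $\mathcal K_\delta$ is a compact set of laws with mean 0 and variance 1. As $\delta\downarrow0$ these sets decrease to a set $\mathcal K$, and eventually lie in any neighborhood of it. It suffices to show that $\mathcal K\subset\{\Phi_1\}$.

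Given $\nu_*\in\mathcal K$, choose models with $\delta\to0$ and $\mu_0\Rightarrow\nu_*$. Stop each at the time (5), with $t=0$. On $\mathcal E_\delta$ this time is finite and the overshoot is $O(\delta)$.

The event $\mathcal E_\delta$ implies the corresponding event for the model restarted at $\tau$. So Markov's inequality gives $\nu_\tau\in\mathcal K_{\sqrt\delta}$ with probability tending to one. The limit of $(c_\tau,\sigma_\tau^2-1,\nu_\tau)$ along a subsequence is therefore an $\varepsilon$-splitting of $\nu_*$ in $\mathcal K$.

In the first case this splitting satisfies (11) with $\beta=3$, and the proof of Theorem 4.2(a) applies. In the second case $v\le0$, and the sufficiency proof of Theorem 4.1 applies. □

The conditional law $P_t$ is itself a model for $\theta$ and the future data. So Theorem 4.4 applies to an individual posterior at a finite sample size, and to triangular arrays. It gives no explicit value of $\delta$.

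## 5. Comparison with earlier work

We begin with Weng and Tsai (2008). They take $\hat\theta_t$ to be the MLE and $J_t$ the observed information, and write the posterior density of $Z_t$ as $\zeta_t(z)\propto e^{-\|z\|^2/2}f_t(z)$. Put $R_t=\nabla\log f_t(Z_t)$. They observe that normality is equivalent to the asymptotic orthogonality of $R_t$ to the Stein transforms of all bounded test functions, and their conditions make $E_t\|R_t\|$ small. Under our conditions on $J_t$ and $\hat\theta_t$, it is enough for $R_t$ to be bounded in third mean and asymptotically orthogonal to affine functions.

**Corollary 5.1.** *Suppose that the loglikelihood is twice continuously differentiable on an open parameter space, and that the prior has a continuously differentiable density with compact support in that space. Assume* (I1), (I2), (I3) *and either* (N) *or* (N′). *If $E_t\|R_t\|^3$ is bounded, $E_tR_t\to0$ and $E_tZ_tR_t'\to0$, then $\mu_t\to\Phi_k$ in total variation.*

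**Proof.** Integration by parts gives $E_tZ_t=E_tR_t$, $E_tZ_tZ_t'=I_k+E_tZ_tR_t'$, and

$$E_t\|Z_t\|^3=(k+1)E_t\|Z_t\|+E_t\big[\|Z_t\|\,Z_t'R_t\big].$$

By Hölder's inequality $E_t\|Z_t\|^3$ is bounded. So (M) holds, and Theorem 4.1 gives weak convergence. Moreover $\int\|\nabla\zeta_t\|=E_t\|R_t-Z_t\|$ is bounded. Together with tightness, this makes $\{\zeta_t\}$ relatively compact in $L^1$. □

The cross terms that complicate their multiparameter analysis do not arise here, because (3) follows one linear functional at a time. Nor do we need the bounds on $\log\lambda_{\max}/\lambda_{\min}$ in Sweeting (1992, Lemma 3.3) and Du et al. (2025, Theorem 1). On the other hand, those papers work at a specified parameter value and with conditions on the likelihood or design. Our results do not imply theirs, and the moment conditions must still be checked in each model.

Ghosh et al. (1994) and Ghosal et al. (1995) found a necessary and sufficient condition for a centered posterior to converge. They work in the Ibragimov–Has'minskii setting, with nonrandom normalization, and their condition is stated in terms of a limiting likelihood ratio process. We assume no such limit and allow random normalization. It is the random scale that produces the nonnormal laws in (14). We have not classified the nonspherical limits for $k\ge2$.

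The closest precedent for the sufficiency in Theorem 4.1 is the central limit theorem for martingale tails (Heyde, 1977; Crimaldi, 2009). Fortini and Petrone (2020) and Fong and Yiu (2024) applied it to posteriors defined by predictive rules. That approach rests on convergence of the normalized quadratic variation of the future estimates. Theorem 4.1 needs no such convergence, and it has a converse.

Fourth moment theorems are known on a fixed Wiener chaos (Nualart and Peccati, 2005), and four moment theorems with Pearson limits are known on Markov chaos (Bourguin et al., 2019). Wesołowski (1990) characterized Brownian motion by four polynomial martingales, with a nonrandom variance. Relations (12) and (13) are discrete relatives of the cumulant recursions of Friz et al. (2022). Theorem 4.2 assumes no chaos structure and allows a random variance, and part (a) assumes nothing about the third moment.

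## 6. Examples

The first example realizes the limits in Theorem 4.3. The second shows how the conditions are checked. The third marks the scope of the results.

### 6.1. The destination of a process

Let $U$ and $L$ be independent Lévy processes, with $U$ real and $L$ in $\mathbb R^k$, such that

$$\theta=\int_0^\infty e^{-U_{r-}}\,dL_r$$

converges. By time $t$ we observe both paths up to $r_t=\log(t+1)$. The prior is the law $G$ of $\theta$, and the sampling model is the conditional law of the paths given $\theta$. Take

$$\hat\theta_t=\int_0^{r_t}e^{-U_{r-}}\,dL_r,\qquad B_t=e^{U_{r_t}}I_k .$$

Since the increments are stationary and independent, $\mu_t=G$ for every $t$.

(i) Let $k=1$ and $U_r=r$. Then (I1), (I2) and (I3) hold. Every self-decomposable law is the law of $\int_0^\infty e^{-r}\,dL_r$ for some Lévy process $L$ (Jurek and Vervaat, 1983). This gives the converse of Theorem 4.3(a).

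(ii) Let $W^0$ and $W$ be independent standard Brownian motions, and let $U_r=(d/2)r-W^0_r$. For $L_r=r$, the variable $2/\theta$ is gamma with shape $d$ (Dufresne, 1990). For $L_r=W_r+\kappa r/2$, $G$ has the second density in (14) (Paulsen, 1993). This is the solution of (15) with $A=1+z^2$ and $2H=\kappa+(1-d)z$.

If $L$ is a $k$-dimensional Brownian motion, $G$ is spherical with Student marginals, and so is a multivariate Student law. Taking $U_r=r$ instead gives a normal law. In all these cases (I1) holds almost surely. The variables $U_{r_{t+1}}-U_{r_t}$ and $B_t(\hat\theta_{t+1}-\hat\theta_t)$ have fourth moments $O(t^{-2})$, so (I2) and (N′) follow from the Borel–Cantelli lemma.

Affine images are obtained by rescaling $B_t$, changing signs, and shifting $\hat\theta_t$ by a multiple of $B_t^{-1}$. These operations preserve the conditions. This completes the proof of Theorem 4.3.

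(iii) After scaling to unit variance, the same family shows that none of (N′), (I3) and (I2) can be omitted from the sufficient conditions of Theorem 4.1.

- In (i), take $L$ to be a compensated Poisson process. Only the Lindeberg condition fails, although $B_t(\hat\theta_{t+1}-\hat\theta_t)\to0$ in probability.
- In the Student case of (ii) with $d>2$, only (I3) fails.
- If $U$ is a Poisson process and $L=W$, only (I2) fails, and $G$ is a proper scale mixture of normal laws.

### 6.2. A bivariate normal model and a Dirichlet process

In the bivariate normal model of Weng and Tsai (2008, Section 6.1),

$$J_t=\operatorname{diag}\Big(\sum_{n\le t}n^{-1},\ \sum_{n\le t}n^{-1/2}e^{\sqrt n}\Big).$$

Conditions (I1), (I2) and (I3′) are immediate. For the MLE, the coordinates of $B_t(\hat\theta_{t+1}-\hat\theta_t)$ are centered normal with variances $O(t^{-1/2})$, so (N′) holds almost surely. Hence for every prior, including unbounded and singular ones, posterior normality is almost surely equivalent to (M).

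For an undominated model, let the observations be i.i.d. from $F$, where $F$ is a Dirichlet process with total mass $\alpha$. Let $\theta=\int\psi\,dF$, where $\psi$ is bounded and has positive variance under $F$. Put $n=\alpha+t$, and let $m_j$ be the central moments of $\psi$ under the predictive distribution. These converge almost surely to the central moments under $F$.

Standardize by the posterior mean and variance. Then $J_t=(n+1)/m_2$, $\hat\theta_{t+1}-\hat\theta_t=O(1/t)$, and

$$E_tZ_t^4=\frac{(n+1)(3n+6m_4/m_2^2)}{(n+2)(n+3)}\to3 .$$

Theorem 4.2(a) thus recovers, for almost every $F$, the known normal limit (Lo, 1983) from one moment formula.

### 6.3. Two counterexamples

The null set cannot be removed from Theorem 4.1. Let $\theta$ be uniform on $(-1,1)$. Given $\theta$, let the $X_t$ be i.i.d., equal to $0$ with probability $e^{-\theta^4}$ and to the sign of $\theta$ otherwise. At $\theta_0=0$ all observations are zero, and the posterior density is proportional to $e^{-t\theta^4}$. With $\hat\theta_t=0$ and $B_t$ a suitable multiple of $t^{1/4}$, all the conditions hold along this sequence, but the limit is not normal.

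Theorem 4.2(a) needs the posterior to move in small steps. Let the $X_j$ be i.i.d., equal to $0$ with probability $2/3$ and to $\pm1$ with probability $1/6$ each, and let $\theta=\sum_j2^{-j}X_j$. The standardized posterior is the same for every $t$. It has kurtosis exactly 3 and bounded support.
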